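# Leakage profile based guarantees for linear probes in self-supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Representations that maximize the Hirschfeld-Gebelein-Rényi (HGR) correlation between clean and perturbed samples have linear probe error $\widetilde O(\alpha/\gamma+\sqrt{k/n})$. Here $\alpha$ is the average rate at which perturbation changes the label, $\gamma=1-\lambda_{k+1}$ is a spectral gap, $k$ is the dimension and $n$ is the number of labels. An average does not record how label changes are spread over the samples. We show that their distribution, which we call the leakage profile, determines the worst-case probe error through one integral. The resulting bound is never worse than $O(\alpha/\gamma)$. It is $(Cp\alpha/\gamma)^p$ when the leakage has $L^p$ norm $\alpha$. It is $O(e^{-c\gamma/\alpha})$ when every sample has leakage at most $\alpha$, where the earlier guarantee was quadratic in $\alpha$. A probe trained by convex programming attains the bound with estimation error $O(k/n)$ for any number of classes. Realizability is not needed: missing the optimal correlation by $\Delta$ costs $O(\Delta/\gamma)$. For small gaps we prove lower bounds that match for every profile, up to universal constant factors in the error and in $\gamma$. We also show that the least squares probe cannot improve on the quadratic rate.

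## 1 Introduction

Self-supervised learning (SSL) trains an encoder on pairs of views and evaluates it with a linear classifier. Chen, Tian and Lee [1] pair each clean sample with a perturbed copy and identify reconstruction in the latent space with HGR maximal correlation. Their main theorem bounds the error of a probe on an exactly optimal $k$-dimensional representation by

$$\widetilde O\left(\frac{\alpha}{1-\lambda_{k+1}}+\sqrt{\frac kn}\right),\tag{1}$$

provided that some classifier has error at most $\alpha$ on both views. The first term also appears in the analysis of spectral contrastive learning [2].

Both terms have been refined in related settings. HaoChen et al. [3] assume that every sample has at most an $\alpha$ fraction of its neighbors in other clusters. They obtain error $O(\alpha^2)$ when the gap and the number of clusters are constant. Luthra et al. [4] obtain an estimation term $k/n$ for balanced binary tasks, and Oberman [5] obtains a transductive $1/n$ rate. The approximation terms in these results are squared residuals or graph cuts. A classifier only needs the correct score to be the largest, so such quantities can greatly overstate its error.

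In this paper we bound the classification error by the *critical mass* $\varepsilon$ that solves

$$\int_0^1\frac{q(s)}{s+\varepsilon}\,ds=c\,(1-\lambda_{k+1}),$$

where $q$ lists the per-sample probabilities of a label change in decreasing order. Our main contribution is this characterization, which has an upper and a lower bound for every $q$. The same theorem replaces $\sqrt{k/n}$ in Eq. (1) by $k/n$ and removes the hidden logarithms of $k$. It allows suboptimal encoders and views with different distributions. When only the average $\alpha$ is known, the order of the first term in Eq. (1) cannot be improved.

## 2 Leakage profiles and tube regression

**Latent reconstruction** As in [1], the perturbed sample $\mathbf x^1$ and the clean sample $\mathbf x^2=\mathbf x$ have a fixed joint law on finite sets $\mathcal X^1\times\mathcal X^2$. We discard points of probability zero. No bound depends on the sizes of these sets. Encoders $\psi:\mathcal X^1\to\mathbb R^k$ and $\eta:\mathcal X^2\to\mathbb R^k$ are *feasible* if each has zero mean and identity covariance. Pretraining maximizes

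$$\rho(\psi,\eta)=\mathbb E\big[\psi(\mathbf x^1)^\top\eta(\mathbf x^2)\big]$$

over feasible pairs. The maximum is $\lambda_1+\dots+\lambda_k$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the HGR correlations, padded with zeros (Appendix A).

**Label leakage** Given $\mathbf x^1$, draw a second clean sample $\mathbf x'$ from the conditional law of $\mathbf x^2$, independently of $\mathbf x$. The *leakage* of a classifier $f:\mathcal X^2\to[r]$ is

$$a(\mathbf x)=\Pr\big[f(\mathbf x')\ne f(\mathbf x)\mid\mathbf x\big].$$

Its *profile* $q_f$ is the nonincreasing function on $(0,1)$ that has the same distribution as $a(\mathbf x)$. For any nonincreasing $q:(0,1)\to[0,1]$ and any $\theta>0$, define

$$\Phi_q(\varepsilon)=\int_0^1\frac{q(s)}{s+\varepsilon}\,ds,\qquad \varepsilon_q(\theta)=\inf\{\varepsilon>0:\Phi_q(\varepsilon)\le\theta\}.\tag{2}$$

We call $\varepsilon_q(\theta)$ the critical mass.

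**Probe training** Let $\mathbf z(\mathbf x)=(1,\eta(\mathbf x))\in\mathbb R^{k+1}$. Given inputs $\mathbf x_i$ with targets $\mathbf t_i\in\mathbb R^d$, we use a vector form of support vector regression [6]:

$$\mathrm{Fit}\big((\mathbf x_i,\mathbf t_i)_i\big)=\mathop{\arg\min}_{\mathbf B\in\mathbb R^{(k+1)\times d}}\ \|\mathbf B\|_F^2+\sum_i\Big(\|\mathbf B^\top\mathbf z(\mathbf x_i)-\mathbf t_i\|_\infty-\tfrac13\Big)_+ .\tag{3}$$

Residuals inside the tube of radius $1/3$ cannot change a predicted label, and they are not penalized. Algorithm 1 combines Eq. (3) with an output code [7], so that the number of labels it needs does not grow with $r$.

**Algorithm 1** Tube regression probe

*Input:* $n$ labeled samples $(\mathbf x_i,y_i)$, and $rn$ independent unlabeled clean samples $\tilde{\mathbf x}_i$.

1. Fix codewords $\mathbf c_1,\dots,\mathbf c_r\in\{0,1\}^\ell$, with $\ell=\lceil16\log r\rceil$, at pairwise Hamming distance at least $\ell/4$.
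2. For each $j\le\ell$, compute $\mathbf b_j=\mathrm{Fit}\big((\mathbf x_i,(\mathbf c_{y_i})_j)_{i\le n}\big)$.
3. Let $\tilde y(\mathbf x)$ be the class whose codeword is nearest to $\big(\mathbb 1\{\mathbf b_j^\top\mathbf z(\mathbf x)>1/2\}\big)_{j\le\ell}$.
4. Return $\hat{\mathbf B}=\mathrm{Fit}\big((\tilde{\mathbf x}_i,\mathbf e_{\tilde y(\tilde{\mathbf x}_i)})_{i\le rn}\big)$, where $\mathbf e_1,\dots,\mathbf e_r$ are the one-hot vectors.

A random code meets the requirement of step 1 with probability at least $1/2$, by Hoeffding's inequality and a union bound.

## 3 Theoretical Analysis

Let $y\in[r]$ be the label of $\mathbf x$, which may be random. A probe predicts $f_B(\mathbf x)=\arg\max_i(\mathbf B^\top\mathbf z(\mathbf x))_i$, with ties going to the smallest index. Write

$$\mathrm{err}(\mathbf B)=\Pr[f_B(\mathbf x)\ne y],\qquad \mathrm{Err}_\eta=\min_{\mathbf B}\mathrm{err}(\mathbf B).$$

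We probe the clean branch and include the constant feature, as the proof in [1] does. That proof also treats the joint law as symmetric. In the symmetric case our upper bounds hold for $\psi$ as well, by exchanging the views.

The two assumptions below only name parameters. Every task and every feasible pair satisfy them for some $\Delta$, $\nu$ and $q$.

**Assumption 3.1** ($\Delta$-optimality)**.** *The pair $(\psi,\eta)$ is feasible and $\rho(\psi,\eta)\ge\lambda_1+\dots+\lambda_k-\Delta$.*

The realizable setting of [1] is the case $\Delta=0$.

**Assumption 3.2** ($q$-bounded leakage)**.** *The function $q:(0,1)\to[0,1]$ is nonincreasing. Some classifier $f$ satisfies $\Pr[f(\mathbf x)\ne y]\le\nu$ and $\int_0^u q_f\le\int_0^u q$ for all $u\in[0,1]$.*

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold and that $0<\gamma\le1-\lambda_{k+1}$. Then*

$$\mathrm{Err}_\eta\le\mathcal E:=\nu+\varepsilon_q\Big(\frac{\gamma}{512}\Big)+\frac{1024\,\Delta}{\gamma}.$$

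*For a universal constant $C$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{err}(\hat{\mathbf B})\le C\Big(\mathcal E+\frac kn\Big).\tag{4}$$

*For any $\zeta\in(0,1)$, repeating the algorithm on parts of the data and validating gives error at most $C(\mathcal E+k\log(2/\zeta)/n)$ with probability at least $1-\zeta$.*

*Without unlabeled samples, Eq. (3) with one-hot targets satisfies the same bounds with $kr$ in place of $k$.*

The critical mass measures what the perturbation destroys, $\Delta/\gamma$ is the cost of imperfect pretraining, and $k/n$ is the cost of learning the probe. The algorithm does not need to know $q,\nu,\gamma$ or $\Delta$. We assume no pointwise bound on the features and no gap between $\lambda_k$ and $\lambda_{k+1}$.

**Corollary 3.4.** *Let the label $y=y(\mathbf x)$ be deterministic with leakage $a$, let $\Delta=0$, and let $\gamma=1-\lambda_{k+1}>0$. Algorithm 1 has the following expected errors, with universal implied constants.*

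1. *If some $f^*$ has $\Pr[f^*(\mathbf x^1)\ne y(\mathbf x^2)]\le\alpha$, as assumed in [1], the error is $O(\alpha/\gamma+k/n)$.*
2. *If $\|a\|_p\le\alpha$ for some $1\le p<\infty$, the error is $O\big((512\,p\,\alpha/\gamma)^p+k/n\big)$.*
3. *If $\Pr[a(\mathbf x)>\alpha]\le\delta$, the error is $O\big(e^{-\gamma/(1024\alpha)}+\delta/\gamma+k/n\big)$.*

The moments of the leakage can be bounded through any classifier $f^*$ of perturbed samples. If $M$ is the event $f^*(\mathbf x^1)\ne y(\mathbf x^2)$, then

$$\|a\|_p\le\big\|\Pr[M\mid\mathbf x^1]\big\|_p+\big\|\Pr[M\mid\mathbf x^2]\big\|_p\qquad(1\le p\le\infty).\tag{5}$$

So the gain over Eq. (1) is largest when the mistakes of $f^*$ are spread evenly over both views. The proofs are in Appendix C.

## 4 Lower bounds

The next theorem shows that the critical mass is the right quantity for every profile, and that the terms $\Delta/\gamma$ and $k/n$ are necessary.

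**Theorem 4.1.** *There is a universal $c>0$ with the following property. Fix a nonincreasing $q:(0,1)\to[0,1]$, numbers $0<\gamma\le1/50$ and $\Delta\ge0$, and integers $k,n\ge1$. Fix any rule that chooses a linear probe from $n$ labeled samples. The rule may know the encoders and the joint law of the views. Then some binary task and encoders satisfy Assumptions 3.1 and 3.2, with $\nu=0$ and $1-\lambda_{k+1}\ge\gamma$, and have*

$$\mathbb E\,\mathrm{err}(\hat{\mathbf B})\ge c\,\min\Big\{1,\ \varepsilon_q(64\gamma)+\frac\Delta\gamma+\frac kn\Big\}.$$

For $q=\mathbb 1_{(0,\alpha)}$ we have $\varepsilon_q(\theta)=\alpha/(e^\theta-1)$, which gives the lower bound of order $\alpha/\gamma$. For $q\equiv\alpha$ we have $\varepsilon_q(\theta)=1/(e^{\theta/\alpha}-1)$. These two profiles have the same mean, yet one gives a linear worst-case error and the other an exponentially small one.

Table 1: Order of the approximation error of an exactly optimal representation

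| Condition on the leakage | Earlier bound | Theorem 3.3 |
|---|---|---|
| $\mathbb Ea\le\alpha$ | $\alpha/\gamma$ [1, 2] | $\alpha/\gamma$ |
| $(\mathbb Ea^p)^{1/p}\le\alpha$ | $\alpha/\gamma$ [1, 2] | $(Cp\alpha/\gamma)^p$ |
| $a\le\alpha$ everywhere | $\alpha^2$ for constant $r,\gamma$ [3] | $e^{-c\gamma/\alpha}$ |
| $a\le\alpha$ outside mass $\delta$ | $(\alpha+\delta)/\gamma$ [1, 2] | $e^{-c\gamma/\alpha}+\delta/\gamma$ |

A finer analysis of least squares could not give the exponential rate.

**Proposition 4.2.** *For all $0<\alpha\le\gamma\le1/50$ there is a binary task with $k=4$, $\nu=\Delta=0$, $a\le\alpha$ and $1-\lambda_{k+1}\ge\gamma$ on which the population least squares probe has error at least $\alpha^2/(100\gamma^2)$.*

Both results are proved in Appendix D.

## 5 Conclusions

The worst-case linear probe error of an HGR representation is governed by the distribution of the leakage, through the integral in Eq. (2). A tube loss attains the resulting bound at the optimal rate in the number of labels, while the squared loss can stall at a quadratic error. Our upper and lower bounds evaluate $\varepsilon_q$ at different constant multiples of $\gamma$, so the best constant in the exponential rate remains open. As in [1], the analysis fixes the law of the perturbation and requires $\lambda_{k+1}<1$. It does not cover the dynamics of adversarial training.

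## A Background

We write $|\cdot|$ for the Euclidean norm. For vector-valued functions we write $\langle g,h\rangle=\mathbb E[g^\top h]$ and $\|g\|_p=(\mathbb E|g|^p)^{1/p}$. Operators act on each coordinate, and logarithms are natural.

Let $(Tg)(\mathbf x^1)=\mathbb E[g(\mathbf x^2)\mid\mathbf x^1]$, and put $W=T^*T$ and $L=I-W$. Then $(Wg)(\mathbf x)=\mathbb E[g(\mathbf x')\mid\mathbf x]$. The pair $(\mathbf x,\mathbf x')$ is exchangeable. Hence $W$ is a contraction for $\|\cdot\|_1$, and

$$\langle Lg,h\rangle=\tfrac12\,\mathbb E\big[(g(\mathbf x)-g(\mathbf x'))^\top(h(\mathbf x)-h(\mathbf x'))\big].\tag{6}$$

The HGR correlations are the singular values of $T$ on functions of mean zero [8]. These functions thus have an orthonormal basis $(v_j)$ with $Wv_j=\lambda_j^2v_j$. The functions $v_j'=Tv_j/\lambda_j$ with $\lambda_j>0$ are also orthonormal.

Integration by parts gives

$$\Phi_q(\varepsilon)=\frac{Q(1)}{1+\varepsilon}+\int_0^1\frac{Q(s)}{(s+\varepsilon)^2}\,ds,\qquad Q(s)=\int_0^sq.$$

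So Assumption 3.2 implies $\Phi_{q_f}\le\Phi_q$. With $m(u)=\Pr[a(\mathbf x)>u]$, Fubini's theorem then gives

$$\int_0^1\log\Big(1+\frac{m(u)}\varepsilon\Big)\,du=\Phi_{q_f}(\varepsilon)\le\Phi_q(\varepsilon).\tag{7}$$

## B Related methods

**Spectral guarantees** for probes usually project the label onto the leading eigenfunctions [1, 2, 4], as does the structure theorem of spectral clustering [9]. These eigenfunctions are optimal in squared error for approximately invariant targets [10]. Saunshi et al. [11] treat suboptimal encoders without a gap between consecutive eigenvalues. Our Lemma C.1 is a standard estimate of this kind, based on Ky Fan's maximum principle.

**Pointwise conditions** on leakage are the closest precedent. The quadratic bound in Table 1 is Lemma D.1 of [3]. For conditionally independent augmentations, the random walk on their graph is our $W$, with the natural sample in the role of $\mathbf x^1$. The same paper uses powers of the walk to prove an exponentially small error for transfer between domains, under an additional relative expansion assumption. We borrow the idea of using these powers, and apply them to a dual variable. Boedihardjo et al. [12] bound the spectral embedding of every vertex when the ratio of boundary degree to internal connectivity is at most of order $1/\log N$, on a graph with $N$ vertices. This is the scale at which $e^{-c\gamma/\alpha}$ falls below $1/N$. We are not aware of an earlier bound for general profiles or of a matching lower bound.

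**Fast rates** in the number of labels appear in [4, 5], and we do not claim the rate $k/n$ itself as new. What we need is an estimator that has this rate and keeps the smaller approximation term. We use the leave-one-out count of support vectors [6] and the standard error bound for output codes [7, 13]. The $k/n$ lower bound follows the classical argument of [14].

## C Proof of the main theorem

Let $V=\mathrm{span}\{1,\eta_1,\dots,\eta_k\}$ and $E=\mathrm{span}\big(\{1\}\cup\{v_j:\lambda_j>1-\gamma/2\}\big)$, with orthogonal projections $\Pi_V$ and $\Pi_E$. Put

$$\beta=\gamma/2,\qquad \varepsilon_0=\max\{\varepsilon_q(\gamma/512),\ 1024\Delta/\gamma\}.$$

The space $E^\perp$ is invariant under $W$, and $0\preceq W\preceq(1-\beta)I$ on it.

Let $f$ be the classifier in Assumption 3.2, and let $Y(\mathbf x)=\mathbf t(f(\mathbf x))$. Here $\mathbf t:[r]\to\mathbb R^d$ is either the one-hot encoding or an arbitrary map into $\{0,1\}$. In both cases $|Y|\le1$ and

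$$|Y(\mathbf x)-Y(\mathbf x')|\le\sqrt2\,\mathbb 1\{f(\mathbf x)\ne f(\mathbf x')\}.$$

**Step 1: the learned space nearly contains $E$.**

**Lemma C.1.** *If $\Pi_Vg=0$, then $\|\Pi_Eg\|_2^2\le(4\Delta/\gamma)\|g\|_2^2$.*

*Proof.* Let $p_j=\sum_i\langle\eta_i,v_j\rangle^2$ and $p_j'=\sum_i\langle\psi_i,v_j'\rangle^2$, with $p'_j=0$ if $\lambda_j=0$. These numbers lie in $[0,1]$, with $\sum p_j=k$ and $\sum p_j'\le k$. Hence

$$\rho(\psi,\eta)=\sum_{j:\lambda_j>0}\lambda_j\sum_i\langle\psi_i,v_j'\rangle\langle\eta_i,v_j\rangle\le\frac12\sum_j\lambda_j(p_j+p_j')\le\frac12\sum_j\lambda_jp_j+\frac12\sum_{j\le k}\lambda_j .$$

Assumption 3.1 now gives

$$2\Delta\ge\sum_{j\le k}\lambda_j-\sum_j\lambda_jp_j=\sum_{j\le k}(\lambda_j-\lambda_{k+1})(1-p_j)+\sum_{j>k}(\lambda_{k+1}-\lambda_j)p_j.\tag{8}$$

All terms on the right are nonnegative. If $v_j\in E$, then $j\le k$ and $\lambda_j-\lambda_{k+1}>\gamma/2$. Therefore $\sum_{v_j\in E}(1-p_j)\le4\Delta/\gamma$.

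A scalar $g\perp V$ has mean zero and satisfies $\langle g,v_j\rangle^2=\langle g,v_j-\Pi_Vv_j\rangle^2\le(1-p_j)\|g\|_2^2$. Sum this over $v_j\in E$, and then over coordinates. ∎

**Step 2: a small function in $E^\perp$ correlates weakly with the label.** This is the central estimate.

**Lemma C.2.** *Let $\varepsilon>0$. If $\Pi_Eg=0$, $\|g\|_1\le2\varepsilon$ and $\|g\|_2^2\le\varepsilon$, then*

$$\langle g,Y\rangle\le\varepsilon\Big(2\sqrt{\Phi_q(\varepsilon)/\beta}+8\,\Phi_q(\varepsilon)/\beta\Big).$$

*Proof.* Write $\Phi=\Phi_q(\varepsilon)$ and $h=\sum_{i\ge0}W^ig$. Then $Lh=g$ and $\langle h,g\rangle\le\varepsilon/\beta$. Let $D$ be the event $f(\mathbf x)\ne f(\mathbf x')$. By Eq. (6),

$$\langle g,Y\rangle\le\frac1{\sqrt2}\,\mathbb E\big[|h(\mathbf x)-h(\mathbf x')|\,\mathbb 1_D\big],\qquad \mathbb E|h(\mathbf x)-h(\mathbf x')|^2\le\frac{2\varepsilon}\beta.\tag{9}$$

Let $\tau=\min\{u\ge0:m(u)\le\varepsilon\}$, which exists by right continuity, and let $H=\{a>\tau\}$. Split $D$ into $D_1$, where $\mathbf x\in H$ or $\mathbf x'\in H$, and the remainder $D_2$.

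*Pairs that meet $H$.* We have $\Pr[H]\le\varepsilon$, and $\min\{z,1\}\le\log(1+z)/\log2$ for $z\ge0$. By Eq. (7),

$$\Pr[D_1]\le2\,\mathbb E[a\mathbb 1_H]\le2\int_0^1\min\{m(u),\varepsilon\}\,du\le\frac{2\varepsilon\Phi}{\log2}.$$

By Cauchy–Schwarz, the contribution of $D_1$ to the first bound in Eq. (9) is at most

$$\frac1{\sqrt2}\sqrt{\frac{2\varepsilon}\beta}\sqrt{\frac{2\varepsilon\Phi}{\log2}}\le2\varepsilon\sqrt{\Phi/\beta}.$$

*The remaining pairs.* Let $S$ be any set of probability $z\varepsilon$ with $z\ge1$. The $L^1$ contraction and the $L^2$ decay of $W$ give

$$\mathbb E\big[|W^ig|\,\mathbb 1_S\big]\le\min\big\{2\varepsilon,\ \varepsilon\sqrt z\,(1-\beta)^i\big\}.$$

Use the first bound for $i<i_0=\lceil\log z/(2\beta)\rceil$ and the second for $i\ge i_0$. This yields

$$\mathbb E\big[|h|\mathbb 1_S\big]\le2\varepsilon i_0+\frac\varepsilon\beta\le\frac\varepsilon\beta(3+\log z)\le\frac{5\varepsilon}\beta\log(1+z).\tag{10}$$

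For $u<\tau$ the set $\{a>u\}$ has probability $m(u)>\varepsilon$, so Eq. (10) applies to it. By exchangeability and Eq. (7), the contribution of $D_2$ is at most

$$\sqrt2\,\mathbb E\big[|h|\,a\,\mathbb 1_{H^c}\big]\le\sqrt2\int_0^\tau\mathbb E\big[|h|\,\mathbb 1\{a>u\}\big]\,du\le\frac{5\sqrt2\,\varepsilon\Phi}\beta\le\frac{8\varepsilon\Phi}\beta .$$

Adding the two contributions proves the lemma. ∎

**Step 3: duality produces a good probe.**

**Lemma C.3.** *Some $\mathbf B^\circ$ with $\|\mathbf B^\circ\|_F\le8$ satisfies $\mathbb E\big(|\mathbf B^{\circ\top}\mathbf z-Y|-\frac14\big)_+\le\varepsilon_0/4$.*

*Proof.* The coordinates of $\mathbf z$ are an orthonormal basis of $V$. Also, $(|\mathbf u|-\frac14)_+=\max_{|\mathbf w|\le1}(\mathbf w^\top\mathbf u-\frac14|\mathbf w|)$ for every vector $\mathbf u$. The minimax theorem for continuous convex-concave functions on compact convex sets therefore gives

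$$\min_{\|\mathbf B\|_F\le8}\mathbb E\big(|\mathbf B^\top\mathbf z-Y|-\tfrac14\big)_+=\max_{g:\,|g|\le1}\Big\{\langle g,Y\rangle-\tfrac14\|g\|_1-8\|\Pi_Vg\|_2\Big\}.\tag{11}$$

Fix $g$ with $|g|\le1$ everywhere, and take any $\varepsilon>\max\{\varepsilon_0,\|g\|_1,32\|\Pi_Vg\|_2\}$. Then $\|g\|_2^2\le\|g\|_1\le\varepsilon$ and $4\Delta/\gamma\le\varepsilon/256$. Lemma C.1, applied to $g-\Pi_Vg$, gives

$$\|\Pi_Eg\|_2\le\|\Pi_Vg\|_2+\sqrt{4\Delta/\gamma}\,\|g\|_2\le\frac\varepsilon{32}+\frac\varepsilon{16}=\frac{3\varepsilon}{32}.$$

It follows that $g-\Pi_Eg$ satisfies the hypotheses of Lemma C.2. Since $\Phi_q(\varepsilon)\le\beta/256$ and $\|Y\|_2\le1$,

$$\langle g,Y\rangle\le\frac{3\varepsilon}{32}+\varepsilon\Big(\frac18+\frac1{32}\Big)=\frac\varepsilon4 .$$

Letting $\varepsilon$ decrease to its lower limit gives $\langle g,Y\rangle\le\frac14\varepsilon_0+\frac14\|g\|_1+8\|\Pi_Vg\|_2$. So the right side of Eq. (11) is at most $\varepsilon_0/4$. ∎

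Take the one-hot encoding. If $f_{B^\circ}(\mathbf x)\ne f(\mathbf x)$, then some coordinate of $\mathbf B^{\circ\top}\mathbf z-Y$ has absolute value at least $1/2$. By Lemma C.3 and Markov's inequality, this has probability at most $\varepsilon_0$. Thus $\mathrm{Err}_\eta\le\nu+\varepsilon_0\le\mathcal E$, which is the first claim of the theorem.

**Step 4: tube regression has few support vectors.**

**Lemma C.4.** *Let $\hat{\mathbf B}$ be given by Eq. (3) on $N$ i.i.d. copies of $(\mathbf x,\mathbf t)$. For every fixed $\mathbf B^\circ$, with the probability taken over the sample and a fresh copy,*

$$\Pr\big[\|\hat{\mathbf B}^\top\mathbf z-\mathbf t\|_\infty>\tfrac13\big]\le12\,\mathbb E\big(\|\mathbf B^{\circ\top}\mathbf z-\mathbf t\|_\infty-\tfrac14\big)_++\frac{(k+1)d+12\|\mathbf B^\circ\|_F^2}{N+1}.$$

*Proof.* Draw $N+1$ samples and put $R_i(\mathbf B)=\|\mathbf B^\top\mathbf z(\mathbf x_i)-\mathbf t_i\|_\infty$. Let $\bar{\mathbf B}$ be the unique minimizer of Eq. (3) on all of them. By optimality, there are subgradients $\mathbf G_i\in\partial R_i(\bar{\mathbf B})$ and weights $w_i\in[0,1]$ such that

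$$2\bar{\mathbf B}+\sum_iw_i\mathbf G_i=0,\qquad w_i=0\text{ if }R_i(\bar{\mathbf B})<\tfrac13,\qquad w_i=1\text{ if }R_i(\bar{\mathbf B})>\tfrac13.\tag{12}$$

With the $\mathbf G_i$ fixed, the admissible weights form a polytope. Choose a vertex of it. The first condition consists of $(k+1)d$ linear equations, so at most $(k+1)d$ weights lie strictly between $0$ and $1$.

Eq. (12) also shows that $\bar{\mathbf B}$ minimizes $\|\mathbf B\|_F^2+\sum_iw_iR_i(\mathbf B)$. Hence

$$\tfrac13\sum_iw_i\le\sum_iw_iR_i(\bar{\mathbf B})\le\|\mathbf B^\circ\|_F^2+\tfrac14\sum_iw_i+\sum_i\big(R_i(\mathbf B^\circ)-\tfrac14\big)_+ .$$

The number of nonzero weights is therefore at most

$$(k+1)d+\sum_iw_i\le(k+1)d+12\|\mathbf B^\circ\|_F^2+12\sum_i\big(R_i(\mathbf B^\circ)-\tfrac14\big)_+ .$$

If $w_i=0$, then $R_i(\bar{\mathbf B})\le1/3$, and Eq. (12) certifies that $\bar{\mathbf B}$ remains the minimizer when sample $i$ is removed. So a left-out sample can fall outside the tube only if its weight is nonzero. By exchangeability, the probability in the lemma is the expected fraction of left-out samples that fall outside the tube. Taking expectations in the last display finishes the proof. ∎

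**Step 5: the error of Algorithm 1.** Apply Lemmas C.3 and C.4 with targets $\mathbf t(y')$, where $y'$ is any label variable. Since $\|\mathbf t(y')-Y\|_\infty\le\mathbb 1\{y'\ne f(\mathbf x)\}$, we obtain

$$\Pr\big[\|\hat{\mathbf B}^\top\mathbf z-\mathbf t(y')\|_\infty>\tfrac13\big]\le3\varepsilon_0+12\Pr[y'\ne f(\mathbf x)]+\frac{(k+1)d+768}{N+1}.\tag{13}$$

With $y'=y$, $d=r$ and $N=n$, this is the expected error bound without unlabeled samples.

With $y'=y$ and $d=1$, it shows that each bit in step 3 of the algorithm is wrong with probability at most $\delta_1=3\varepsilon_0+12\nu+(k+769)/(n+1)$. Decoding fails only if at least $\ell/8$ bits are wrong. Markov's inequality gives $\Pr[\tilde y(\mathbf x)\ne y]\le8\delta_1$.

Now condition on the labeled sample and apply Eq. (13) with $y'=\tilde y(\mathbf x)$, $d=r$ and $N=rn$. Averaging over the labeled sample gives

$$\mathbb E\,\mathrm{err}(\hat{\mathbf B})\le8\delta_1+3\varepsilon_0+12(8\delta_1+\nu)+\frac{(k+1)r+768}{rn+1}.$$

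This proves Eq. (4).

For the high probability bound we use the usual confidence amplification. Let $K=\lceil\log_2(2/\zeta)\rceil$. The bound is trivial if $n<4K$. Otherwise, run the learner on $K$ disjoint parts of the data with $\lfloor n/(2K)\rfloor$ labels each. With probability at least $1-\zeta/2$, some output has error at most twice its expectation.

Select the output with the least empirical error on the remaining $n'\ge n/2$ labels. By Bernstein's inequality, with probability at least $1-\zeta/2$, the true error $e$ and the empirical error $\hat e$ of every candidate satisfy $|e-\hat e|\le e/2+O(\log(4K/\zeta)/n')$. The selected probe therefore has error $O(\mathcal E+k\log(2/\zeta)/n)$. The same argument applies without unlabeled samples. This proves Theorem 3.3. ∎

**Proof of Eq. (5) and Corollary 3.4.** If $y(\mathbf x)\ne y(\mathbf x')$, then $f^*(\mathbf x^1)$ differs from one of these labels. Hence

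$$a(\mathbf x)\le\Pr[M\mid\mathbf x]+\mathbb E\big[\Pr[M\mid\mathbf x^1]\,\big|\,\mathbf x\big].$$

Conditional expectation contracts every $L^p$ norm, which gives Eq. (5).

Take $f=y$, $q=q_f$ and $\theta=\gamma/512$. We have $\Phi_q(\varepsilon)\le\|a\|_1/\varepsilon$. This proves part 2 for $p=1$. It also proves part 1, because there $\|a\|_1\le2\alpha$ by Eq. (5).

For $p>1$, Hölder's inequality gives $\Phi_q(\varepsilon)\le\|a\|_p(p-1)^{1-1/p}\varepsilon^{-1/p}$. Hence $\varepsilon_q(\theta)\le(p\|a\|_p/\theta)^p$, which completes part 2.

In part 3, $\Phi_q(\varepsilon)\le\delta/\varepsilon+\alpha\log(1+1/\varepsilon)$. Hence $\varepsilon_q(\theta)\le2\delta/\theta+(e^{\theta/(2\alpha)}-1)^{-1}$. The claim follows because errors are at most $1$ and $\min\{1,(e^x-1)^{-1}\}\le2e^{-x}$ for $x>0$. ∎

## D Proofs of the lower bounds

We describe each example by a graph on $\mathcal X^2$. Its vertices have probabilities $\mu(x)$, and its edges have weights $w_{xx'}$ with $\sum_{x'}w_{xx'}<\mu(x)/2$. A clean sample $x$ is perturbed to the unordered pair $\{x,x'\}$ with probability $2w_{xx'}/\mu(x)$, and is otherwise unchanged. Given a pair, its two endpoints are equally likely. Consequently

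$$(L\varphi)(x)=\sum_{x'}\frac{w_{xx'}}{\mu(x)}\big(\varphi(x)-\varphi(x')\big),\qquad\langle\varphi,L\varphi\rangle=\sum_{\{x,x'\}}w_{xx'}\big(\varphi(x)-\varphi(x')\big)^2 .$$

The $(k+2)$-th smallest eigenvalue of $L$ is $1-\lambda_{k+1}^2$. If it is at least $2\gamma$, then $1-\lambda_{k+1}\ge\gamma$.

All labels below are deterministic signs, and $f=y$. To prove Theorem 4.1 it suffices to give an example for each nonzero term and to use the largest of the three. In D.1 and D.2 the graph consists of a main part of mass $\mu_0$ and $k-1$ isolated vertices that share the remaining mass. We take $\mu_0=1$ if $k=1$ and $\mu_0=3/4$ otherwise.

### D.1 The critical mass

Let $\varepsilon=\min\{1,\varepsilon_q(64\gamma)\}>0$. Since $\Phi_q$ is continuous and decreasing, $\Phi_q(\varepsilon)\ge64\gamma$. We construct a task on which every exactly optimal encoder has $\mathrm{Err}_\eta\ge\varepsilon/128$.

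**Leakage rates** Choose $J\ge1$ with $4^{-J}<\varepsilon\le4^{1-J}$. Let $I_j=(4^{-j},4^{1-j})$ for $j<J$, and let $I_J=(0,4^{1-J})$. Write $\bar q_j$ for the average of $q$ on $I_j$. Then $\Phi_q(\varepsilon)\le4\sum_j\bar q_j$, so $\sum_j\bar q_j\ge16\gamma$. We can therefore choose $\sigma_j\ge0$ with

$$8\gamma\sigma_j\le\bar q_j,\qquad\sum_{j=1}^J\sigma_j=2 .$$

**The graph** The main part has two roots $o_\pm$, and vertices $(b,j,s)$ for $b,s\in\{\pm1\}$ and $1\le j\le J$. We write $(b,0,s)=o_s$. The label is $s$. Put

$$\pi_b(s)=\tfrac12+\tfrac{bs}4,\qquad\mu(b,j,s)=\tfrac12\,4^{-j-1}\pi_b(s)\quad(j\ge1).$$

Level $j$ has mass $4^{-j-1}$. The roots share the rest of $\mu_0$ equally, so each has mass at least $1/3$. For $j\ge1$ there are two kinds of edges:

- $(b,j,s)$ is joined to $(b,j-1,s)$ with weight $8\gamma\,\mu(b,j,s)$.
- $(b,j,s)$ is joined to $(b,j,-s)$ with weight $8\gamma\sigma_j\,\mu(b,j,s)\pi_b(-s)$, which is symmetric in $s$.

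At every vertex, $\sum_{x'}w_{xx'}/\mu(x)\le8\gamma+2\gamma+12\gamma<1/2$.

**The profile** The leakage is at most $\bar q_j$ on level $j$ and is zero elsewhere. Level $j$ has mass at most the length of $I_j$. So $q_f\le\bar q$ almost everywhere, where $\bar q$ is the nonincreasing step function equal to $\bar q_j$ on $I_j$. The function $u\mapsto\int_0^u\bar q$ is a piecewise linear interpolant of the concave function $u\mapsto\int_0^uq$, and so lies below it. Thus Assumption 3.2 holds.

**The gap** For a sequence with $\varphi_0=0$, the triangle inequality gives

$$\Big(\sum_{j=1}^J4^{-j}\varphi_j^2\Big)^{1/2}\le\Big(\sum_{j=1}^J4^{-j}(\varphi_j-\varphi_{j-1})^2\Big)^{1/2}+\frac12\Big(\sum_{j=1}^J4^{-j}\varphi_j^2\Big)^{1/2}.$$

Apply this on each of the four paths with $b$ and $s$ fixed. It shows that $\langle\varphi,L\varphi\rangle\ge2\gamma\|\varphi\|_2^2$ whenever $\varphi$ vanishes at the roots and at the isolated vertices. These are $k+1$ linear constraints. By the Courant–Fischer theorem, $1-\lambda_{k+1}^2\ge2\gamma$.

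**The representation** The map $(b,j,s)\mapsto(-b,j,-s)$ is a symmetry of the main part. Let $\varphi$ be an eigenfunction of $L$ with the least eigenvalue $\xi$ among functions on the main part that are odd under this map. The label is such a function, so its Rayleigh quotient gives

$$0\le\xi\le\frac1{\mu_0}\cdot\frac34\sum_j8\gamma\sigma_j\,4^{-j-1}\le\gamma .$$

The main part is connected, so $\ker L$ has dimension $k$. The kernel and $\varphi$ account for $k+1$ eigenvalues below $2\gamma$, and there are no others. By Eq. (8) with $\Delta=0$, every optimal encoder has $V=\ker L\oplus\mathrm{span}\{\varphi\}$. On the main part, every binary probe is therefore a monotone function of $\varphi$. Since $\xi<2\gamma$, the gap estimate shows that $\varphi(o_+)\ne0$. Normalize $\varphi$ so that $\varphi(o_\pm)=\pm1$.

**A sign reversal** Every odd function can be written as

$$\varphi(b,j,s)=\tfrac b2\,g_j+\big(s-\tfrac b2\big)h_j .$$

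Here $g_0=h_0=1$. Put $\xi'=\xi/(8\gamma)\le1/8$, $g_{J+1}=g_J$ and $h_{J+1}=h_J$. The mean of $s$ under $\pi_b$ is $b/2$. So for $1\le j\le J$, the equation $L\varphi=\xi\varphi$ splits into

$$g_{j-1}=\big(\tfrac54-\xi'\big)g_j-\tfrac14g_{j+1},\qquad h_{j-1}=\big(\tfrac54-\xi'+\sigma_j\big)h_j-\tfrac14h_{j+1}.$$

Define $G_{J+1}=H_{J+1}=1$ and

$$G_j=\tfrac54-\xi'-\frac1{4G_{j+1}},\qquad H_j=\tfrac54-\xi'+\sigma_j-\frac1{4H_{j+1}}.$$

Backward induction gives $\frac12\le G_j\le1$ and $H_j\ge G_j+\sigma_j\ge(1+\sigma_j)G_j$. It also gives $g_{j-1}=G_jg_j$ and $h_{j-1}=H_jh_j$. Hence $g_J,h_J>0$ and

$$\frac{h_J}{g_J}=\prod_{j=1}^J\frac{G_j}{H_j}\le\frac1{1+\sum_j\sigma_j}=\frac13 .$$

Consequently $\varphi(-1,J,+1)=-\frac12g_J+\frac32h_J\le0\le\varphi(+1,J,-1)$.

A probe that is wrong at a root has error at least $1/3$. A probe that is correct at both roots is nondecreasing in $\varphi$, so it is wrong at $(-1,J,+1)$ or at $(+1,J,-1)$. Each of these vertices has mass $4^{-J}/32\ge\varepsilon/128$.

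### D.2 The pretraining term

Let $\varepsilon=\min\{1/8,\Delta/(86\gamma)\}>0$. The main part has roots $o_\pm$ of mass $\mu_0/2-\varepsilon$ and leaves $p_\pm$ of mass $\varepsilon$, labeled by their subscripts. Join $p_s$ to $o_s$ with weight $8\gamma\varepsilon$.

The leakage is zero. The graph has $k+1$ components, so $\lambda_1=\dots=\lambda_k=1$. Functions supported on the leaves have Rayleigh quotient $8\gamma$, so the gap condition holds by Courant–Fischer.

Let $\eta_1,\dots,\eta_{k-1}$ be orthonormal functions of mean zero that are constant on the main part, and let

$$\eta_k=\mu_0^{-1/2}\big(\mathbb 1_{o_+}+\mathbb 1_{p_-}-\mathbb 1_{o_-}-\mathbb 1_{p_+}\big).$$

Then $\langle\eta_k,L\eta_k\rangle=64\gamma\varepsilon/\mu_0\le86\gamma\varepsilon<1$. Put $\psi_i=T\eta_i/\|T\eta_i\|_2$. Since $W\eta_i=\eta_i$ for $i<k$, the pair $(\psi,\eta)$ is feasible. Moreover,

$$\rho(\psi,\eta)=k-1+\|T\eta_k\|_2\ge k-1+\|T\eta_k\|_2^2\ge k-86\gamma\varepsilon\ge k-\Delta .$$

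The vertices $o_+$ and $p_-$ have equal features and opposite labels. So every probe has error at least $\varepsilon$.

### D.3 The estimation term

Take $k+1$ isolated vertices, so that the leakage is zero and $\lambda_{k+1}=0$. Use an optimal pair of encoders. Give $k$ of the vertices mass $p=1/(2\max\{n,k\})$ each, and draw all labels independently and uniformly. Each of these $k$ vertices is absent from the sample with probability $(1-p)^n\ge1/2$, and is then misclassified with probability $1/2$. Some labeling therefore gives expected error at least $kp/4=\frac18\min\{1,k/n\}$. This completes the proof of Theorem 4.1. ∎

### D.4 Proof of Proposition 4.2

Let $\kappa=\alpha/\gamma\le1$ and $\varepsilon=\kappa^2/100$. The graph has two components.

The first has vertices $(s,i)\in\{\pm1\}\times\{0,1\}$, each of mass $1/8$ and label $s$. Join $(s,0)$ to $(s,1)$ with weight $\gamma/8$, and join $(+1,1)$ to $(-1,1)$ with weight $\alpha/8$. The leakage is at most $\alpha$. On functions even in $s$, the eigenvalues of $L$ are $0$ and $2\gamma$. On odd functions, $L$ acts by the matrix

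$$\begin{pmatrix}\gamma&-\gamma\\-\gamma&\gamma+2\alpha\end{pmatrix},\qquad\text{with eigenvalues }\ \xi_\pm=\gamma+\alpha\pm\gamma\sqrt{1+\kappa^2}.$$

Note that $2\gamma\le\xi_+\le4\gamma$. Let $v$ be a unit eigenfunction for $\xi_+$ on this component. Restricted to this component, $y$ is odd, has squared norm $1/2$, and has Rayleigh quotient $\alpha$. Hence

$$\langle y,v\rangle^2=\tfrac14\big(1-(1+\kappa^2)^{-1/2}\big)\ge\kappa^2/16 .$$

Choose the sign of $v$ so that $\langle y,v\rangle\ge\kappa/4$.

The second component has two vertices with label $+1$: a vertex $p$ of mass $\varepsilon$, and one of mass $\frac12-\varepsilon$. Join them with weight $\xi_+\varepsilon(1-2\varepsilon)$. The nonzero eigenvalue of this component is then $\xi_+$. Its unit eigenfunction $v'$ can be chosen with $v'(p)=\sqrt{1/\varepsilon-2}\ge\sqrt{98}/\kappa$, and it satisfies $\langle y,v'\rangle=0$.

The spectrum of $L$ is $0,0,\xi_-,2\gamma,\xi_+,\xi_+$. For $k=4$ the gap condition holds, and $V=(v+v')^\perp$ is the span of the constant and an exactly optimal encoder. The least squares probe predicts the sign of $\Pi_Vy$, and

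$$(\Pi_Vy)(p)=1-\tfrac12\langle y,v\rangle\,v'(p)\le1-\frac{\sqrt{98}}8<0 .$$

It therefore misclassifies $p$, which has mass $\alpha^2/(100\gamma^2)$. ∎
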